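# Sharp and Adaptive Structure-Agnostic Minimax Risk for Partial Linear Models with Learner Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the structure-agnostic minimax risk for the coefficient of a partial linear model when each nuisance $q\in\{\mu,\pi\}$ has a library of $K$ black-box learners. Learner $k$ has an approximation budget $a_{qk}$, a stochastic budget $s_{qk}$ and, optionally, an entropy budget $h_{qk}$. Let $\delta=\max_q\min_k(a_{qk}+s_{qk})$ and $A_q(t)=\min\{a_{qk}:h_{qk}\le t\}$. For all sample sizes and all budgets, the minimax mean-squared error is of order $1/n+\Phi^2$, where

$$
\Phi=\min_{q,k}\Big\{s_{qk}^2+\int_0^\delta \big(a_{qk}\wedge A_q(t)\big)\,dt\Big\}.
$$

The case $K=1$ is the theorem of Hu and Simchi-Levi (2026), without their condition that the budgets vanish. For larger libraries, $\Phi$ can be polynomially smaller than their rate at the best pair of learners. We also solve the adaptation problem they pose. One estimator, which knows neither the budgets nor the covariate distribution, attains the rate with an additional term $(\log K/n)^2$. This term is unavoidable, and it is negligible when $\log K\le\sqrt n$.

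## 1 Introduction

Black-box learners usually come in families, such as networks of several widths or trees of several depths. The statistician does not know how well each member approximates the truth. Validation finds a member that predicts well, but the best predictor need not give the best estimate of a target parameter. There is also no obligation to use only one member.

We examine these issues in the partial linear model

$$
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, & \mathbb E[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, & \mathbb E[\varepsilon_T\mid X]&=0,
\end{aligned}\tag{1}
$$

where $\beta$ is to be estimated from $2n$ independent observations.

Suppose first that each nuisance $q$ has one learner, with approximation error $a_q$ and stochastic error $s_q$. Double machine learning (Chernozhukov et al., 2018) has error of order at most $n^{-1/2}+(a_\mu+s_\mu)(a_\pi+s_\pi)$. Gu (2025) asked for the optimal rate. For vanishing budgets, the upper bound of Gu (2026) and the lower bound of Hu and Simchi-Levi (2026) show that it is $n^{-1/2}+B$, where

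$$
B=a_\mu a_\pi+\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}.\tag{2}
$$

Hu and Simchi-Levi recommend comparing pairs of learners through $B$. They leave open how to proceed when the budgets are unknown and each nuisance has a library of candidates. The benchmark suggested by their theorem is $B_*$, the smallest value of (2) over all pairs. This leads to our question.

> *What is the minimax risk when whole libraries of learners are available, and can it be attained without knowing their budgets?*

We answer both parts.

1. **The sharp rate.** The minimax root-mean-squared error is of order $n^{-1/2}+\Phi$, for every $n$, every library size and all budgets.
2. **Combining beats selecting.** We always have $\Phi\le4B_*$, and with entropy budgets the gap can be polynomial. For example, let one nuisance be approximable to accuracy $k^{-\gamma}$ by a class of entropy $k$, for each $k\le n$, and let the other be arbitrary. The best pair gives $n^{-1/2}+n^{-\gamma/(1+\gamma)}$. The library gives $n^{-1/2}+n^{-\gamma}$ for $\gamma\ne1/2$. The root-$n$ threshold drops from $\gamma\ge1$ to $\gamma>1/2$.
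3. **Adaptation.** A single estimator has error of order at most $n^{-1/2}+\Phi+(\log K)/n$, under any covariate distribution. It does not need to know which nuisance is easier. The last term is the exact worst-case price of not knowing the budgets.

**Notation.** We write $[K]=\{1,\dots,K\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. The $\xi_i$ are independent Rademacher signs, and $\Pi_{\mathcal C}$ is Euclidean projection onto a closed convex set $\mathcal C$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the model constants $c_0,\sigma$ of Section 3.

## 2 Literature Review

**Partial linear models and semiparametric estimation.** Robinson (1988) and Donald and Newey (1994) obtain root-$n$ estimators from smoothness and from linear sieves. Bradic, Chernozhukov, Newey and Zhu (2019) study nuisances that are approximately sparse in a dictionary. They show that root-$n$ estimation is possible exactly when one of the two approximation exponents exceeds $1/2$. Our Corollary 5 finds this threshold for arbitrary, unrelated, nonconvex classes, and gives the exact structure-agnostic rate below it.

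**Double machine learning and balancing.** Nuisance learners are commonly selected or aggregated by prediction loss (van der Laan, Polley and Hubbard, 2007). This optimizes the product bound of double machine learning, but not (2). Hirshberg and Wager (2021) balance a given convex class. They obtain root-$n$ estimation when the error of a consistent outcome regression lies in a Donsker class, with no smoothness of the Riesz representer. Bradic, Wager and Zhu (2019) use the optimality conditions of two $\ell_1$-penalized fits so that either nuisance may be the very sparse one. Our Lemma 9 is an analogue of that mechanism for general classes.

**Structure-agnostic functional estimation.** Balakrishnan, Kennedy and Wasserman (2026) and Jin and Syrgkanis (2025) prove that first-order debiasing is optimal when only the total errors of pilot estimates are known. In our setting the estimator also has access to the learner classes.

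**Black-box learning in partial linear models.** The closest works all use at most one class per nuisance. Gu, Yin, Cai and Fan (2026) prove the rate $n^{-1/2}+a_\mu+s_\mu^2$ when $\pi$ cannot be learned. They note that choosing the best member of a family requires its budgets. Gu (2026) introduces the TAME estimator, which edits pilot values on the inference sample until adversarial moment constraints hold. In its one-learner form, it is tuned with the budgets and picks one of two branches according to which nuisance is harder.

We take from TAME both the idea of editing pilot values and the use of a second sample for the outcome constraints. We take from Hu and Simchi-Levi (2026) their testing experiment based on orthogonal codes, which is the one-scale case of our Lemma 6.

## 3 Model Setup and Structure-Agnostic Minimax Risk

This section specifies the model, the information attached to a library, and the risk.

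**The partial linear model.** Fix $c_0\ge1$ and $\sigma>0$. Let $\mathcal T$ be the set of measurable functions of $x$ bounded by $c_0$ in absolute value. We consider laws satisfying (1) and

$$
\mu,\pi\in\mathcal T,\qquad |\beta|\vee|\varepsilon_T|\vee|\varepsilon_Y|\le c_0,\qquad \mathbb E[\varepsilon_T^2\mid X]\ge\sigma.\tag{3}
$$

Let $\nu$ be the law of $X$, and let $\|\cdot\|_2$ be the population $L_2$ norm. Our upper bound allows any $\nu$, $c_0$ and $\sigma$. The minimax statements use the normalization of Hu and Simchi-Levi: $\nu$ is uniform on $[0,1]^d$, $c_0=3$ and $\sigma=1/3$. Under it, $\mathcal P(\mathcal F_\mu,\mathcal F_\pi)$ denotes the laws with $\mu\in\mathcal F_\mu$ and $\pi\in\mathcal F_\pi$.

**Black-box learner budgets.** A learner is a nonempty class $\mathcal G\subseteq\mathcal T$. Put $\partial\mathcal G=\mathcal G-\mathcal G$ and

$$
\mathcal R_n(r;\partial\mathcal G)=\mathbb E\sup_{w\in\partial\mathcal G,\ \|w\|_2\le r}\frac1n\sum_{i=1}^n\xi_iw(X_i).
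$$

Let $a,s\in[0,\infty)$ and $h\in[s,\infty]$. We say that $\mathcal G$ *has budget $(a,s,h)$ for* $\mathcal F\subseteq\mathcal T$ if the following hold.

- **(A)** $\sup_{f\in\mathcal F}\inf_{g\in\mathcal G}\|f-g\|_2\le a$.
- **(S)** $\mathcal R_n(r;\partial\mathcal G)\le rs$ for all $r\ge s$.
- **(H)** For any $x_1,\dots,x_n$, the class can be split into at most $e^{nh^2}$ cells so that functions in one cell differ by at most $1/n$ at every $x_i$.

Conditions (A) and (S) are those of Gu (2025) and Hu and Simchi-Levi (2026). Condition (H) is optional, since $h=\infty$ makes it void. It implies (S) with $s=C(h+n^{-1/2})$, as shown at the end of Appendix B, which explains the convention $s\le h$. In particular, a class of pseudo-dimension $V\ge1$ admits $s=h=C\sqrt{V\log(2n)/n}$ (Anthony and Bartlett, 1999, Theorem 12.2).

To avoid measurability questions we take learners to be countable. Passing to a countable $L_2$-dense subclass preserves all three conditions.

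A *library* for $q$ is a list $\mathcal G_{q1},\dots,\mathcal G_{qK}$. No nesting, convexity or relation between the libraries is assumed. We write $\theta=(a_{qk},s_{qk},h_{qk})_{q,k}$ for the array of budgets. We always append the trivial learner $\mathcal G_{q0}=\{0\}$ with budget $(c_0,0,0)$, and minima over $k$ include $k=0$.

**Structure-agnostic minimax risk.** Let $\mathcal H_{n,q}(\theta)$ consist of the classes $\mathcal F\subseteq\mathcal T$ such that, for each $k\in[K]$, some learner has budget $(a_{qk},s_{qk},h_{qk})$ for $\mathcal F$. We call that learner a *witness*. Define

$$
\mathcal E(n,\theta)=\sup_{\substack{\mathcal F_\mu\in\mathcal H_{n,\mu}(\theta)\\ \mathcal F_\pi\in\mathcal H_{n,\pi}(\theta)}}\ \inf_{\hat\beta}\ \sup_{\mathbb P\in\mathcal P(\mathcal F_\mu,\mathcal F_\pi)}\mathbb E_{\mathbb P^{\otimes2n}}\big(\hat\beta-\beta(\mathbb P)\big)^2 .
$$

For $K=1$ and $h_{\mu1}=h_{\pi1}=\infty$, this is exactly the risk studied by Hu and Simchi-Levi.

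## 4 The Sharp Structure-Agnostic Minimax Risk

We state the lower bound, then the adaptive upper bound, and then their consequences. Throughout, put

$$
\delta_q=\min_k(a_{qk}+s_{qk}),\qquad \delta=\delta_\mu\vee\delta_\pi,\qquad A_q(t)=\min\{a_{qk}:h_{qk}\le t\},
$$

$$
\Phi_q=\min_k\Big\{s_{qk}^2+\int_0^\delta\big(a_{qk}\wedge A_q(t)\big)\,dt\Big\},\qquad \Phi=\Phi_\mu\wedge\Phi_\pi .
$$

We call the nuisance with the smaller $\delta_q$ *easier* and the other *harder*, breaking ties arbitrarily.

**Theorem 1 (Finite-sample minimax lower bound).** *There is a universal $c>0$ such that, for all $n,K\ge1$ and all $\theta$,*

$$
\mathcal E(n,\theta)\ge c\Big(\frac1n+\Phi^2\Big).
$$

**Interpretation and distinction from prior lower bounds.** A perturbation of size $t$ is undetectable if its direction is drawn from $e^{Cnt^2}$ orthogonal candidates. The harder nuisance can carry such a perturbation at every dyadic scale $t\lesssim\delta$. The easier nuisance can carry aligned perturbations, provided their total size above scale $t$ is at most about $A_q(t)$. Each scale conceals a change in $\beta$ equal to the product of the two sizes. These changes add up to the integral in $\Phi_q$.

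Hu and Simchi-Levi take the maximum of four one-scale experiments. We use one experiment in which all scales are active together. Keeping only its best scale would, for instance, lose the logarithm in Corollary 5.

**The estimator.** For $n=1$, output $0$. Otherwise take four disjoint folds of size $N=\lfloor n/2\rfloor$.

*Step 1: pilots.* On fold 1, for each $k$, fit $T$ by least squares over $\mathcal G_{\pi k}$. Also fit $Y$ by least squares over the functions $bT+g(X)$ with $|b|\le c_0$ and $g\in\mathcal G_{\mu k}$. Minimizing the average loss to within $1/n$ suffices. On fold 2, select the fit with the smallest squared loss in each regression. Call the selected functions of $x$ $\hat\pi$ and $\hat\mu$.

*Step 2: test sets.* Write $(X_i',T_i',Y_i')$ for fold 3 and $(X_i,T_i,Y_i)$ for fold 4. Let $\|f\|_{2N}$ be the empirical $L_2$ norm on their pooled covariates, and let

$$
\hat R(\mathcal S)=\mathbb E_{\xi,\xi'}\sup_{f\in\mathcal S}\Big|\frac1{2N}\sum_{i=1}^N\big\{\xi_if(X_i)+\xi_i'f(X_i')\big\}\Big| .
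$$

For $q\in\{\mu,\pi\}$, $0\le j,k\le K$, and $r,r'$ in the grid $\{2c_02^{-i}:0\le i\le\lceil\log_2n\rceil\}$, define

$$
\begin{aligned}
\mathcal A_q(k,r)&=\{g-\hat q:\ g\in\mathcal G_{qk},\ \|g-\hat q\|_{2N}\le r\},\\
\mathcal B_q(k,r;j,r')&=\{g'-g:\ g-\hat q\in\mathcal A_q(k,r),\ g'\in\mathcal G_{qj},\ \|g'-g\|_{2N}\le r'\}.
\end{aligned}
$$

The *test sets* are these sets and $\{\hat\pi\}$. Let $I$ be their number, counted by index. Empty sets are ignored. Each test set receives the tolerance

$$
\omega(\mathcal S)=96c_0^2\Big\{\hat R(\mathcal S)+\sqrt{\frac{\log(nI)}N}\,\sup_{f\in\mathcal S}\|f\|_{2N}\Big\}.
$$

*Step 3: projections.* Identify a function with its vector of values on fold 4. Equip $\mathbb R^N$ with $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$ and the associated norm $\|\cdot\|_N$. Put $\lambda_T=2$ and $\lambda_Y=2+3c_0$. For $V\in\{T,Y\}$, define the closed convex set

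$$
\mathcal C_V=\Big\{z\in\mathbb R^N:\ \Big|\langle z,f\rangle-\frac1N\sum_{i=1}^NV_i'f(X_i')\Big|\le\lambda_V\,\omega(\mathcal S)\ \text{ for all test sets }\mathcal S\text{ and }f\in\mathcal S\Big\}.
$$

Set $p=\Pi_{\mathcal C_T}(\hat\pi)$ and, for $|b|\le c_0$, set $m_b=\Pi_{\mathcal C_Y-bp}(\hat\mu)$.

*Step 4: two orthogonal scores.* With $D=\langle T,T-p\rangle$, compute

$$
\tilde\beta=\Pi_{[-c_0,c_0]}\frac{\langle Y-\hat\mu,\,T-p\rangle}{D},\qquad
\hat\beta=\Pi_{[-c_0,c_0]}\frac{\langle Y-m_{\tilde\beta},\,T-p\rangle}{D}.
$$

If $\mathcal C_T$ or $\mathcal C_Y$ is empty, or if $D\le0$, output $\hat\beta=0$. The only inputs are the data, the libraries and $c_0$.

**Theorem 2 (Adaptive upper bound).** *Let $n,K\ge1$, and let $\mathbb P$ satisfy (1) and (3) with any covariate law. Let $\theta$ be any array such that each $\mathcal G_{qk}$ has budget $(a_{qk},s_{qk},h_{qk})$ for the singleton containing the true nuisance $q$. Then*

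$$
\mathbb E(\hat\beta-\beta)^2\le C\Big\{\frac1n+\Phi^2+\Big(\frac{\log K}n\Big)^2\Big\}.
$$

Two ideas drive the proof. First, the error of the easier pilot is written as a telescoping sum along the library, as in chaining (Dudley, 1967). A complex learner is then charged only for the small increment it adds to a simpler one. Second, projection makes each error nearly orthogonal to the test sets while preserving its low complexity. Both nuisances can therefore be corrected at once, and no branch has to be chosen.

**Proposition 3 (Price of adaptation).** *For all $n,K\ge1$ there are two libraries of size $K$ and a finite set of laws in the normalized model with the following properties. Each law admits a budget array with $\Phi=0$. Every estimator has, under one of these laws, mean-squared error at least*

$$
c\Big[1\wedge\Big\{\frac1n+\Big(\frac{\log K}{n}\Big)^2\Big\}\Big].
$$

Recall that $B_*$ is the minimum of (2) over all pairs of learners, the trivial ones included.

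**Corollary 4 (Sharp characterization).** *For all $n,K\ge1$ and all $\theta$, with universal constants,*

$$
\mathcal E(n,\theta)\asymp\frac1n+\Phi^2 .
$$

*Moreover:*

1. *$\Phi\le4B_*$. If $h_{qk}=\infty$ for all $q$ and all $k\ge1$, then also $B_*\le4\Phi$.*
2. *If $K=1$ and $a_q,s_q\in[0,3]$, then $\Phi\asymp B$, whatever the entropy budgets are.*

Part 2 recovers the theorem of Hu and Simchi-Levi, now for every $n$ and without vanishing budgets. Part 1 shows that under (A) and (S) alone the best pair is optimal, and Theorem 2 matches it adaptively. Thus neither a library nor entropy information improves on $B_*$ by itself. Together they do.

**Corollary 5 (Polynomial approximation profiles).** *Fix $\gamma_\mu,\gamma_\pi\ge0$, and put $\gamma=\gamma_\mu\vee\gamma_\pi$ and $\eta=\gamma_\mu\wedge\gamma_\pi$. Let $K=n\ge2$, $a_{qk}=k^{-\gamma_q}$ and $s_{qk}=h_{qk}=\sqrt{k/n}$. With constants depending on $\gamma$ and $\eta$,*

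$$
\sqrt{\mathcal E(n,\theta)}\asymp
\begin{cases}
n^{-1/2}, & \gamma>1/2\ \text{ or }\ \gamma=\eta=1/2,\\
n^{-1/2}\log n, & \gamma=1/2>\eta,\\
n^{-\frac{\gamma+\eta}{1+2\eta}}, & \gamma<1/2,
\end{cases}
\qquad\text{whereas}\qquad
B_*\asymp n^{-\frac{\gamma+\eta+2\gamma\eta}{(1+\gamma)(1+2\eta)}} .
$$

*The estimator $\hat\beta$ attains the first rate without knowing the exponents. This rate is polynomially faster than $n^{-1/2}+B_*$ whenever $\eta<\gamma<1/(1+2\eta)$.*

Consider, for example, the ReLU networks of Gu et al. (2026, Section 1.4) for hierarchical composition models with adjusted smoothness $\gamma^*$. They have this profile with exponent $\gamma^*$, up to logarithmic factors. When $\pi$ is arbitrary, the guarantee given there for one undersmoothed network is root-$n$ only if $\gamma^*\ge1$. With a library of networks, $\gamma^*>1/2$ suffices, and the structured nuisance may be either $\mu$ or $\pi$.

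## 5 Discussion

The minimax risk for a library depends on its whole approximation profile, through the integral $\Phi$. When entropy bounds are available, even an oracle that selects the best pair of learners can lose a power of $n$. Calibrating against increments between learners avoids this loss and removes the need to decide how much to undersmooth.

Several questions remain. Our result is statistical: for nonconvex learners, evaluating the tolerances and checking the constraints may be computationally hard. We allow arbitrary covariate laws, but keep bounded noise and nondegenerate treatment variation. We do not construct confidence intervals. Finally, the corresponding result for average treatment effects and other doubly robust functionals is not addressed here.

## References

- Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
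- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2026). The fundamental limits of structure-agnostic functional estimation. *Statistical Science* 41, 659–670.
- Bartlett, P. L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33, 1497–1537.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.
- Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.
- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.
- Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* 50, 30–40.
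- Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis* 1, 290–330.
- Gu, Y. (2025). Open problem: Structure-agnostic minimax risk for partial linear model. *COLT*, PMLR 291, 6220–6224.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.
- Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*, PMLR 291, 3159–3160.
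- Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. *Econometrica* 56, 931–954.
- Tartar, L. (1972). Interpolation non linéaire et régularité. *Journal of Functional Analysis* 9, 469–489.
- van der Laan, M. J., Polley, E. C. and Hubbard, A. E. (2007). Super learner. *Statistical Applications in Genetics and Molecular Biology* 6, Article 25.

## Appendix A. Omitted Proofs in Section 4

We first record that $\delta\le c_0$ and that, for both nuisances,

$$
\delta_q^2/4\le\Phi_q\le\delta_q\,\delta.\tag{4}
$$

For the upper bound, use the index attaining $\delta_q$. For the lower bound, every $k$ has $s_{qk}\ge\delta_q/2$ or $a_{qk}\ge\delta_q/2$. Since $s\le h$, we also have $A_q(t)\ge\delta_q/2$ for $t\le\delta_q/2$. Hence every term in the minimum defining $\Phi_q$ is at least $\delta_q^2/4$.

Applying (4) to both nuisances gives

$$
\Phi\le\Phi_q\le4\Phi\qquad\text{for the easier nuisance }q.\tag{5}
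$$

### Proof of Theorem 1

**The testing experiment.** Let $\phi_{l,j}$, for $l\ge0$ and $j\ge1$, be the signs given by distinct binary digits of the first coordinate of $x$. Under $\nu$ they are independent Rademacher variables. Let $Q$ be the law under which $X\sim\nu$ and $T,Y$ are Rademacher signs, all independent.

For $0\le b\le1/4$, let $P_*^b$ have density $1+bty$ with respect to $Q$. It satisfies (1) and (3), with $(\beta,\mu,\pi)=(b,0,0)$.

Given positive integers $M_0,\dots,M_L$, an index $J\in\prod_l[M_l]$ and amplitudes $v=(v_0,\dots,v_L)$, put $f_J^v=\sum_lv_l\phi_{l,J_l}$.

**Lemma 6 (Multiscale experiment).** *Suppose that*

$$
0\le r_l\le\alpha_l,\qquad \sum_l\alpha_l\le\frac14,\qquad \sum_l\frac{e^{5n\alpha_l^2}}{M_l}\le\frac15 .
$$

*Put $b=\sum_l\alpha_lr_l$, and let $P_J$ have density $(1+tf_J^\alpha(x))(1+yf_J^r(x))$ with respect to $Q$. Then $P_J$ satisfies (1) and (3), with $(\beta,\mu,\pi)=(0,f_J^r,f_J^\alpha)$. Every estimator has mean-squared error at least $3b^2/32$ under $P_*^b$ or under some $P_J$. The same holds with the roles of $\mu$ and $\pi$ exchanged.*

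**The parametric term.** We use the usual testing bound. Suppose a law of the sample and a mixture of such laws have $\chi^2$ divergence at most $1/4$, and their values of $\beta$ differ by $b$. Then their total variation distance is at most $1/4$. Thresholding an estimator at the midpoint shows that its maximal mean-squared error is at least $\frac12\cdot\frac{b^2}4\cdot\frac34=3b^2/32$.

The classes $\mathcal F_\mu=\mathcal F_\pi=\{0\}$ are admissible for every $\theta$. For $b=1/(4\sqrt n)$, the $\chi^2$ divergence of $(P_*^b)^{\otimes2n}$ from $Q^{\otimes2n}$ is $(1+b^2)^{2n}-1<1/4$. Hence $\mathcal E\gtrsim1/n$.

Let $q$ be the easier nuisance. By (5), it remains to prove $\mathcal E\gtrsim\Phi_q^2$ when $\Phi_q\ge72/\sqrt n$. In that case $\delta\ge24/\sqrt n$, since $\Phi_q\le\delta^2\le3\delta$.

**Scales and code classes.** Put $\alpha_l=2^l/\sqrt n$ and $M_l=2^{10\cdot4^l}$. Choose $L\ge0$ with $\alpha_L\le\delta/24<2\alpha_L$. Then

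$$
\sum_{l\le L}\alpha_l\le\frac\delta{12}\le\frac14,\qquad
\sum_{l\le L}\frac{e^{5n\alpha_l^2}}{M_l}\le\sum_{l\ge0}e^{-1.9\cdot4^l}<\frac15,\qquad
\log(M_l+1)\le7n\alpha_l^2 .
$$

For nonnegative amplitudes $v$ and $-1\le j\le L$, let $\mathcal K_j(v)$ consist of $0$ and all sums $\sum_{l\le j}v_l\phi_{l,J_l}$. These classes have three properties.

- **(a)** $\mathcal K_j(v)$ approximates $\mathcal K_L(v)$ to within $\sum_{l>j}v_l$.
- **(b)** For $j\ge0$, $\log|\mathcal K_j(v)|\le7n\sum_{l\le j}\alpha_l^2\le n(4\alpha_j)^2$. So (H) holds when $h\ge4\alpha_j$.
- **(c)** At every radius, $\mathcal R_n(\,\cdot\,;\partial\mathcal K_j(v))\le2\sum_lv_l\sqrt{2\log(M_l+1)/n}\le8\sum_lv_l\alpha_l$. So (S) holds when $s^2\ge8\sum_lv_l\alpha_l$.

Property (c) follows by applying the finite maximal inequality (T2) of Appendix B at each scale. The class $\mathcal K_{-1}(v)=\{0\}$ satisfies (S) and (H) for all budgets.

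**The harder nuisance.** Give it the target class $\mathcal K_L(\alpha)$. Each of its budgets $(a,s,h)$ has $a+s\ge\delta$. If $a\ge\delta/2$, then $\{0\}$ is a witness by (a). Otherwise $h\ge s\ge\delta/2$, and $\mathcal K_L(\alpha)$ is its own witness by (b) and (c).

**The easier nuisance.** Drop the subscript $q$ from the budgets. Define

$$
a^*=\min\{a_k:s_k^2\le\Phi_q/2\},\qquad F(t)=a^*\wedge A_q(t).
$$

The function $F$ is nonincreasing and at most $3$. Using the index attaining $a^*$ in the definition of $\Phi_q$ gives $\int_0^\delta F\ge\Phi_q/2$. Since $s_k\le h_k$, we also have $F=a^*$ on $[0,\sqrt{\Phi_q/2}]$.

Put $F_l=F(4\alpha_l)$ for $l\le L$, put $F_{L+1}=0$, and let $d_l=F_l-F_{l+1}\ge0$. We have $\delta<48\alpha_L$ and $\sum_{l\le j}\alpha_l\le2\alpha_j$. Monotonicity and summation by parts therefore give

$$
\frac{\Phi_q}2\le\int_0^\delta F\le\frac{12}{\sqrt n}+48\sum_l\alpha_lF_l\le\frac{\Phi_q}6+96\sum_l\alpha_ld_l .
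$$

Thus $\sum_l\alpha_ld_l\ge\Phi_q/288$.

Every $l$ with $d_l>0$ satisfies $\alpha_l^2\ge\Phi_q/2304$. For $l<L$, this holds because $d_l>0$ forces $8\alpha_l>\sqrt{\Phi_q/2}$. For $l=L$, it holds because $48\alpha_L>\delta\ge\sqrt{\Phi_q}$. Consequently

$$
\sum_l\alpha_l(d_l\wedge\alpha_l)\ge\Phi_q/2304 .
$$

Indeed, either $d_l\le\alpha_l$ for all $l$ and the previous bound applies, or one term alone is this large. Scaling down, we obtain $0\le r_l\le d_l\wedge\alpha_l$ with

$$
b=\sum_l\alpha_lr_l=\Phi_q/2304 .
$$

Give the easier nuisance the target class $\mathcal K_L(r)$. We exhibit a witness for each $k$.

*Case I: $s_k^2\le\Phi_q/2$.* Then $\sum_lr_l\le F_0\le a^*\le a_k$, so $\{0\}$ is a witness.

*Case II: $s_k^2>\Phi_q/2$.* Let $j\le L$ be the largest index with $4\alpha_j\le h_k$, or $j=-1$ if there is none. The class $\mathcal K_j(r)$ satisfies (H) by (b). It satisfies (S) by (c), since $8b\le s_k^2$. If $j=L$, its approximation error is zero. Otherwise $4\alpha_{j+1}>h_k$, and the error is at most

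$$
\sum_{l>j}d_l=F_{j+1}\le A_q(h_k)\le a_k .
$$

Both target classes are therefore admissible. Lemma 6 gives $\mathcal E\ge3b^2/32\gtrsim\Phi^2$. ∎

### Proof of Theorem 2

Let $q$ be the easier nuisance, and put

$$
\rho=\sqrt{\log(2Kn)/n},\qquad \tau=\sqrt{\Phi_q}+\rho .
$$

By (5), $\tau^4\lesssim\Phi^2+1/n+(\log K/n)^2$. It thus suffices to bound the risk by $C(1/n+\tau^4)$. Since $|\hat\beta-\beta|\le2c_0$, we may assume that $n\ge2$ and that $\rho$ is below a small constant. Note that $\rho\ge n^{-1/2}$ and $\sqrt{\log(nI)/N}\lesssim\rho$. Also $\delta_q\le2\tau$ by (4).

Let $\mathscr F$ be the $\sigma$-field generated by folds 1–3 and the covariates of fold 4. Define

$$
\mathcal Z=\{z\in\mathbb R^N:|\langle z,f\rangle|\le\omega(\mathcal S)\text{ for all test sets }\mathcal S\text{ and }f\in\mathcal S\},\qquad
\|f\|_*=\sup_{z\in\mathcal Z}\langle z,f\rangle .
$$

The set $\mathcal Z$ is closed, convex and symmetric. Hence $\|\cdot\|_*$ is a seminorm, possibly taking the value $\infty$. For $f$ in a test set $\mathcal S$, we have $\|f\|_*\le\omega(\mathcal S)$.

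The proof rests on four lemmas. The events in them are $\mathscr F$-measurable.

**Lemma 7 (Pilots).** *With probability at least $1-C/n$,*

$$
\|\hat\mu-\mu\|_{2N}\lesssim\delta_\mu+\rho\qquad\text{and}\qquad\|\hat\pi-\pi\|_{2N}\lesssim\delta_\pi+\rho .
$$

**Lemma 8 (Coverage).** *With probability at least $1-6/n$, the following holds for both $V\in\{T,Y\}$, with $v(x)=\mathbb E[V\mid X=x]$. For all test sets $\mathcal S$ and all $f\in\mathcal S$,*

$$
\Big|\langle v,f\rangle-\frac1N\sum_iV_i'f(X_i')\Big|\le\omega(\mathcal S).
$$

**Lemma 9 (Two projections).** *Let $\mathcal D_1,\mathcal D_2$ be closed convex sets with $\mathcal Z\subseteq\mathcal D_i\subseteq\Lambda\mathcal Z$. Let $e_1=f+w$ and $e_2$ be vectors. Then*

$$
|\langle e_1,\Pi_{\mathcal D_2}e_2\rangle|\ \vee\ |\langle\Pi_{\mathcal D_1}e_1,\Pi_{\mathcal D_2}e_2\rangle|
\le\Lambda(1+\Lambda)\|f\|_*+\|w\|_N\|e_2\|_N .
$$

**Lemma 10 (Chaining along the library).** *There is a random variable $\Delta\ge\tau^2$ with $\mathbb E\Delta^2\lesssim\tau^4$ such that, with probability at least $1-C/n$, we can write $\hat q-q=f+w$ with*

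$$
\|f\|_*+(\delta+\rho)\|w\|_N\lesssim\Delta .
$$

Work on the intersection of the three events.

**The bias.** Put

$$
\mathcal D_\pi=\mathcal C_T-\pi,\qquad
\mathcal D_\mu=\mathcal C_Y-\beta p-\mu=\{\mathcal C_Y-(\mu+\beta\pi)\}-\beta(p-\pi).
$$

Lemma 8 gives $(\lambda_V-1)\mathcal Z\subseteq\mathcal C_V-v\subseteq(\lambda_V+1)\mathcal Z$. In particular, both sets $\mathcal C_V$ are nonempty and $\mathcal Z\subseteq\mathcal D_\pi\subseteq3\mathcal Z$. Hence $\beta(p-\pi)\in3c_0\mathcal Z$. Since $\mathbb E[Y\mid X]=\mu+\beta\pi$, it follows that $\mathcal Z\subseteq\mathcal D_\mu\subseteq(3+6c_0)\mathcal Z$.

By translation,

$$
p-\pi=\Pi_{\mathcal D_\pi}(\hat\pi-\pi),\qquad m_\beta-\mu=\Pi_{\mathcal D_\mu}(\hat\mu-\mu).
$$

Both sets contain $0$, so these projections do not increase norms. In particular $\|p\|_N\le3c_0$ and $\|m_\beta-\mu\|_N\le2c_0$.

Apply Lemma 9 with $e_1=\hat q-q$, decomposed as in Lemma 10. Take $e_2$ to be the error of the other pilot, which has $\|e_2\|_N\le\sqrt2\|e_2\|_{2N}\lesssim\delta+\rho$. We obtain

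$$
|\langle m_\beta-\mu,\,p-\pi\rangle|\lesssim\Delta .\tag{6}
$$

We also have

$$
|\langle\hat\mu-\mu,\,p-\pi\rangle|\ \|p-\pi\|_N\lesssim\Delta .\tag{7}
$$

If $q=\mu$, this follows from the first term in Lemma 9 and $\|p-\pi\|_N\le2c_0$. If $q=\pi$, the left side is at most $2c_0\|\hat\pi-\pi\|_N^2\lesssim\tau^2$.

**The denominator.** Expanding gives

$$
D=\|\varepsilon_T\|_N^2+\langle\varepsilon_T,2\pi-p\rangle+\|\pi-p\|_N^2+\langle p-\hat\pi,\pi-p\rangle+\langle\hat\pi,\pi-p\rangle .
$$

The fourth term is nonnegative, because $p$ is the projection of $\hat\pi$ onto a convex set containing $\pi$. The fifth is at least $-3\omega(\{\hat\pi\})\ge-C\rho$. Given $\mathscr F$, the sum of the first two has mean at least $\sigma$ and variance at most $C/n$. As $\rho$ is small, Chebyshev's inequality gives $D\ge\sigma/2$ outside an event of probability $C/n$.

**The noise.** Define

$$
U=|\langle\varepsilon_Y,T-p\rangle|+|\langle\hat\mu-\mu,\varepsilon_T\rangle|+\sup_{|b|\le c_0}|\langle m_b-\mu,\varepsilon_T\rangle| .
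$$

We claim that $\mathbb E[U^2\mid\mathscr F]\lesssim1/n$. The first inner product is an average of independent centered terms given $\mathscr F$ and $T_1,\dots,T_N$. The second is such an average given $\mathscr F$, and so is $\langle m_\beta-\mu,\varepsilon_T\rangle$. In each case the weights have bounded $\|\cdot\|_N$ norm, so the second moment is at most $C/n$.

For the supremum, note that $m_b=\Pi_{\mathcal C_Y}(\hat\mu+bp)-bp$. This path is $\mathscr F$-measurable and $6c_0$-Lipschitz in $b$. It is therefore absolutely continuous, with $\|\dot m_b\|_N\le6c_0$ almost everywhere. By Cauchy–Schwarz,

$$
\mathbb E\Big[\sup_{|b|\le c_0}\langle m_b-m_\beta,\varepsilon_T\rangle^2\,\Big|\,\mathscr F\Big]
\le2c_0\int_{-c_0}^{c_0}\mathbb E\big[\langle\dot m_b,\varepsilon_T\rangle^2\mid\mathscr F\big]\,db\lesssim\frac1n .
$$

This proves the claim.

**Conclusion.** For any vector $m$,

$$
\langle Y-m,T-p\rangle-\beta D=\langle\varepsilon_Y,T-p\rangle-\langle m-\mu,\varepsilon_T\rangle+\langle m-\mu,p-\pi\rangle .
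$$

Take $m=\hat\mu$ and then $m=m_{\tilde\beta}$, and use the Lipschitz bound on $m_b$. Clipping cannot increase the error, so when $D\ge\sigma/2$,

$$
\begin{aligned}
|\tilde\beta-\beta|&\lesssim U+|\langle\hat\mu-\mu,p-\pi\rangle|,\\
|\hat\beta-\beta|&\lesssim U+|\langle m_\beta-\mu,p-\pi\rangle|+|\tilde\beta-\beta|\,\|p-\pi\|_N .
\end{aligned}
$$

By (6) and (7), $|\hat\beta-\beta|\lesssim U+\Delta$. The excluded events contribute at most $C/n$ to the risk. Therefore $\mathbb E(\hat\beta-\beta)^2\lesssim1/n+\tau^4$. ∎

### Proof of Proposition 3

Let the first learner in each library be $\{0\}$, and include the laws $Q$ and $P_*^{1/(4\sqrt n)}$. They give the bound $c/n$. For $K<100$ this suffices, and the other learners may be arbitrary.

For $K\ge100$, put $M_0=K-1$ and

$$
\alpha_0^2=\frac1{16}\wedge\frac{\log(M_0/5)}{5n}\gtrsim1\wedge\frac{\log K}n .
$$

Let the remaining learners in both libraries be the singletons $\{\alpha_0\phi_{0,j}\}$, $j\in[M_0]$. Add the laws of Lemma 6 with $L=0$ and $r_0=\alpha_0$.

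Under each of our laws, each nuisance lies in a singleton learner. That learner has budget $(0,0,0)$, so $\Phi=0$. Lemma 6 gives the lower bound $3\alpha_0^4/32$. ∎

### Proof of Corollary 4

The lower bound is Theorem 1. For the upper bound, fix admissible target classes and their witnesses. For each $q$, keep only one learner attaining each of $\delta_q$, $\Phi_q$ and $A_q(i/n)$ for $0\le i\le3n$.

The reduced libraries have at most $3n+3$ members and the same $\delta$. Their profiles are at most $A_q(t-1/n)$ on $[1/n,3]$, so their value of $\Phi$ is at most $\Phi+3/n$. Theorem 2, applied to them, gives $\mathcal E\lesssim1/n+\Phi^2$.

*Part 1.* Fix a pair of learners and put $d_q=a_q+s_q$. Then $B=B_1\wedge B_2$, where

$$
B_1=s_\mu^2+a_\mu d_\pi,\qquad B_2=s_\pi^2+a_\pi d_\mu .
$$

By symmetry assume $d_\pi\ge d_\mu$. Then $d_\pi\ge\delta$, so $\Phi\le B_1\le d_\mu d_\pi$. One of $a_\pi,s_\pi$ is at least $d_\pi/2$, so $B_2\ge d_\mu d_\pi/4$. Hence $\Phi\le4B$ for every pair.

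If the entropy budgets are infinite, then $A_q\equiv3$ and $\Phi_q=\min_k(s_{qk}^2+a_{qk}\delta)$. Let $q$ be the easier nuisance. Pair the learner attaining $\Phi_q$ with the learner attaining $\delta$ for the harder nuisance. This pair has $B\le\Phi_q\le4\Phi$.

*Part 2.* Pair a learner $(a',s')$ with the trivial learner $(3,0)$. This gives $B=3a'+s'^2$. Pairing it with any $(a,s)\in[0,3]^2$ gives $B\le6a'+s'^2$. Applying this to each nuisance shows that $B/4\le B_*\le B$. Part 1 then settles the case of infinite entropy budgets.

Now let $h\ge s$ be finite. The term $k=1$ in $\Phi_q$ equals $s^2+a\delta$ regardless of $h$. The term $k=0$ changes only if $h<\delta$, and it then equals $3h+a(\delta-h)\ge s^2\vee a\delta$. So $\Phi_q$ changes by a factor of at most $2$. ∎

### Proof of Corollary 5

Let $q$ have exponent $\gamma$. It has the smaller approximation budgets, so $\Phi=\Phi_q$. Balancing $k^{-\gamma_q}$ with $\sqrt{k/n}$ for each nuisance gives

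$$
\delta_q\asymp n^{-\gamma/(1+2\gamma)},\qquad \delta\asymp n^{-\eta/(1+2\eta)} .
$$

Also $A_q(t)\asymp(nt^2)^{-\gamma}$ on $[n^{-1/2},3]$, an interval that contains $[\delta_q,\delta]$.

The index attaining $\delta_q$ gives $\Phi\le\delta_q^2+\int_{\delta_q}^\delta A_q$. Conversely, let $k$ attain $\Phi_q$. For $t\ge s_{qk}=h_{qk}$ we have $a_{qk}\wedge A_q(t)=A_q(t)$, and for $t\ge\delta_q$ we have $A_q(t)\le\delta_q$. Together with (4), this gives $\int_{\delta_q}^\delta A_q\le\Phi+\delta_qs_{qk}\le3\Phi$. Therefore

$$
\Phi\asymp\delta_q^2+n^{-\gamma}\int_{\delta_q}^\delta t^{-2\gamma}\,dt,\qquad\text{where }\ \delta_q^2\asymp n^{-\gamma}\delta_q^{1-2\gamma}.
$$

There are three cases.

- If $\gamma>1/2$, then $\Phi\asymp\delta_q^2\lesssim n^{-1/2}$.
- If $\gamma=1/2$, then $\Phi\asymp n^{-1/2}\{1+\log(\delta/\delta_q)\}$.
- If $\gamma<1/2$, then $\Phi\asymp n^{-\gamma}\delta^{1-2\gamma}$.

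Corollary 4 now gives the stated rates. Theorem 2 attains them because $K=n$.

The quantity $B_*$ does not involve $h$. By Part 1 of Corollary 4,

$$
B_*\asymp\delta\wedge\min_{k\in[n]}\Big(\frac kn+k^{-\gamma}\delta\Big)\asymp\frac{(n\delta)^{1/(1+\gamma)}}n,
$$

which is the stated order. Its exponent is below $1/2$ exactly when $\gamma(1+2\eta)<1$. It is below $(\gamma+\eta)/(1+2\eta)$ exactly when $\gamma(\gamma-\eta)>0$. ∎

## Appendix B. Omitted Proofs in Appendix A

Besides Bernstein's inequality, we use four standard tools. All can be found in Boucheron, Lugosi and Massart (2013).

- **(T1) Symmetrization and contraction** (Chapter 11). The expected supremum of the absolute value of a sum of independent centered terms is at most twice that of its Rademacher version. Multiplying the coordinates by numbers in $[-b,b]$ multiplies a Rademacher average by at most $b$. Applying $b$-Lipschitz maps that vanish at $0$ multiplies it by at most $2b$.
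- **(T2) Finite maxima** (Section 2.5). For $m$ vectors $v\in\mathbb R^M$ with $M^{-1}\sum_iv_i^2\le r^2$, we have $\mathbb E\max_vM^{-1}\sum_i\xi_iv_i\le r\sqrt{2\log m/M}$. With absolute values, replace $m$ by $2m$.
- **(T3) Bousquet's inequality** (Theorem 12.5). Let $P_M$ be the empirical measure of $M$ independent draws from $P$. Suppose $|f|\le b$ and $Pf^2\le r^2$ on a class, and put $W=\sup_f|(P_M-P)f|$. With probability at least $1-e^{-x}$, $W\le2\mathbb EW+C(r\sqrt{x/M}+bx/M)$.
- **(T4) Convex concentration** (Theorem 6.10). Let the $\zeta_i\in[-b,b]$ be independent, and let $G$ be convex and $\Lambda$-Lipschitz in the Euclidean norm. With probability at least $1-e^{-x}$, $G(\zeta)\le\mathbb EG(\zeta)+2b\Lambda\sqrt{2x}$.

We also need a routine localization bound, in the style of Bartlett, Bousquet and Mendelson (2005).

**Lemma 11.** *Let $Z_1,\dots,Z_M$ be independent with law $P$, where $n/3\le M\le n$, and let $\bar s\ge\rho$. Let $\mathcal W$ be a class that contains $0$, is bounded by $C_0$, and satisfies*

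$$
\mathbb E\sup_{w\in\mathcal W,\ \|w\|_2\le r}\Big|\frac1M\sum_i\xi_iw(Z_i)\Big|\le C_0r\bar s\qquad\text{for all }r\ge\bar s.\tag{8}
$$

*Let $\varphi(z,\cdot)$ be $C_1$-Lipschitz on $[-C_0,C_0]$, with $\varphi(z,0)=0$. Then, with probability at least $1-C/n^2$,*

$$
|(P_M-P)\varphi(\cdot,w(\cdot))|\le C\bar s(\|w\|_2+\bar s)\qquad\text{for all }w\in\mathcal W,\tag{9}
$$

*where $C$ depends only on $C_0$ and $C_1$.*

*Proof.* Fix $r\ge\bar s$. By (T1), the supremum of the left side of (9) over $\|w\|_2\le r$ has mean at most $Cr\bar s$. Apply (T3) with $x=3\log n\le3n\bar s^2$. The supremum is then at most $Cr\bar s$ with probability at least $1-n^{-3}$. A union bound over the $O(\log n)$ radii $r=2^i\bar s$ needed to cover $\mathcal W$ finishes the proof. ∎

If $\mathcal G$ satisfies (S) with $s\le\bar s$, then (8) holds for $\partial\mathcal G$ and for its subsets containing $0$. Indeed, $\partial\mathcal G$ is symmetric, and unnormalized Rademacher averages increase with the sample size by Jensen's inequality.

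### Proof of Lemma 6

Under $P_J$, the signs $T$ and $Y$ are conditionally independent given $X$, with means $f_J^\alpha$ and $f_J^r$. These means are bounded by $1/4$. Hence (1) and (3) hold with the stated parameters.

Let $\ell_J$ and $\ell_*$ be the densities of $P_J$ and $P_*^b$. Since $\phi_{l,j}^2=1$ and $b=\sum_l\alpha_lr_l$,

$$
\ell_J-\ell_*=\sum_l(t\alpha_l+yr_l)\,\phi_{l,J_l}+ty\sum_{l<l'}(\alpha_lr_{l'}+\alpha_{l'}r_l)\,\phi_{l,J_l}\phi_{l',J_{l'}} .
$$

Given $J$ and $J'$, let $S=\{l:J_l=J_l'\}$ and $\Sigma=\sum_{l\in S}\alpha_l^2\le1/16$. Distinct products of the $\phi$'s are orthonormal. Also, $\ell_*\ge15/16$ does not depend on $x$. Integrating over $x$ first gives

$$
\begin{aligned}
\mathbb E_Q\frac{\ell_J\ell_{J'}}{\ell_*}
&=1+\mathbb E_Q\frac{(\ell_J-\ell_*)(\ell_{J'}-\ell_*)}{\ell_*}\\
&\le1+\frac{16}{15}\Big\{\sum_{l\in S}(\alpha_l^2+r_l^2)+\sum_{\substack{l<l'\\ l,l'\in S}}(\alpha_lr_{l'}+\alpha_{l'}r_l)^2\Big\}\\
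&\le1+\frac{16}{15}(2\Sigma+2\Sigma^2)\le1+\frac52\Sigma .
\end{aligned}
$$

Let $\bar P$ be the uniform mixture of the laws $P_J^{\otimes2n}$. For independent uniform $J$ and $J'$, the events $\{J_l=J_l'\}$ are independent with probabilities $1/M_l$. Hence

$$
1+\chi^2\big(\bar P\,\|\,(P_*^b)^{\otimes2n}\big)\le\mathbb E_{J,J'}e^{5n\Sigma}\le\prod_l\Big(1+\frac{e^{5n\alpha_l^2}}{M_l}\Big)\le e^{1/5}<\frac54 .
$$

The testing bound in the proof of Theorem 1 gives the claim. Exchanging $t$ and $y$ leaves $Q$ and $P_*^b$ unchanged, which proves the last assertion. ∎

### Proof of Lemma 7

We treat $\mu$. The proof for $\pi$ is the same without the coefficient $b$.

For any real $b$ and function $w$, we have $\|bT+w(X)\|_2^2=b^2\,\mathbb E\varepsilon_T^2+\|b\pi+w\|_2^2$. Hence

$$
|b|+\|w\|_2\lesssim\|bT+w(X)\|_2 .\tag{10}
$$

Let $k$ attain $\delta_\mu$, and put $\bar s=s_{\mu k}+\rho$. Choose $\bar g\in\mathcal G_{\mu k}$ with $\|\bar g-\mu\|_2\le a_{\mu k}+1/n$. Put $\psi_0=\beta t+\mu$ and $\bar\psi=\beta t+\bar g$.

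Let $\mathcal W=\{bt+g-\bar\psi:|b|\le c_0,\ g\in\mathcal G_{\mu k}\}$. By (10) and (S), its Rademacher average at radius $r\ge\bar s$ is at most $Cr/\sqrt N+Cr\bar s$. So (8) holds.

Apply Lemma 11 on fold 1 with $\varphi(z,u)=(y-\bar\psi-u)^2-(y-\bar\psi)^2$. Since $\mathbb E[Y\mid X,T]=\psi_0$, the fit $\hat\psi_k$ from learner $k$ satisfies

$$
\|\hat\psi_k-\psi_0\|_2^2\le\|\bar\psi-\psi_0\|_2^2+C\bar s\big(\|\hat\psi_k-\bar\psi\|_2+\bar s\big)+1/n .
$$

The triangle inequality and this quadratic inequality give $\|\hat\psi_k-\psi_0\|_2\lesssim\delta_\mu+\rho$.

Now condition on fold 1. Bernstein's inequality and a union bound over the $K+1$ fits give (9) on fold 2, with $\bar s=\rho$, for their loss differences relative to $\hat\psi_k$. This holds with probability at least $1-C/n$. The selected fit $\hat\psi$ therefore satisfies

$$
\|\hat\psi-\psi_0\|_2^2\le\|\hat\psi_k-\psi_0\|_2^2+C\rho\big(\|\hat\psi-\hat\psi_k\|_2+\rho\big).
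$$

Thus $\|\hat\psi-\psi_0\|_2\lesssim\delta_\mu+\rho$, and (10) gives the same bound for $\|\hat\mu-\mu\|_2$.

Finally, Bernstein's inequality on folds 3 and 4 gives $\|\hat\mu-\mu\|_{2N}^2\le2\|\hat\mu-\mu\|_2^2+C\rho^2$ with probability at least $1-1/n$. ∎

### Proof of Lemma 8

Condition on folds 1 and 2. Fix $V$ and the index of a test set $\mathcal S$. Note that $|V|\vee|v|\le4c_0^2$.

First fix the pooled covariates as well. Let $x_1,\dots,x_N$ be those of fold 3 or those of fold 4. Let the $\zeta_i$ be independent, centered and bounded by $b=8c_0^2$, and put

$$
G(\zeta)=\sup_{f\in\mathcal S}\Big|\frac1N\sum_i\zeta_if(x_i)\Big| .
$$

By (T1) and Jensen's inequality, $\mathbb EG\le4b\hat R(\mathcal S)$. The function $G$ is convex, with Lipschitz constant at most $\sqrt{2/N}\sup_{\mathcal S}\|f\|_{2N}$. Hence (T4) with $x=\log(nI)$ gives

$$
\mathbb P\{G>\omega(\mathcal S)/3\}\le1/(nI).\tag{11}
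$$

Now write

$$
\frac1N\sum_iV_i'f(X_i')-\langle v,f\rangle=\frac1N\sum_i\{V_i'-v(X_i')\}f(X_i')+\frac1N\sum_i\{(vf)(X_i')-(vf)(X_i)\}.
$$

Given the covariates, (11) applies to the first sum.

For the second sum, swap $X_i$ and $X_i'$ with probability $1/2$, independently over $i$. This preserves the joint law of the covariates. It also leaves the set of functions $\mathcal S$ and the number $\omega(\mathcal S)$ unchanged, since both depend only on the pooled sample. So the probability that the supremum of the second sum exceeds $2\omega(\mathcal S)/3$ in absolute value is unchanged if its $i$th term is multiplied by $\xi_i$. The result is a difference of two sums covered by (11), with multipliers $\xi_iv(X_i')$ and $\xi_iv(X_i)$.

The failure probability for this $V$ and this index is at most $3/(nI)$. A union bound finishes the proof. ∎

### Proof of Lemma 9

The first step is a form of the basic inequality for the Lasso. The second combines it with nonexpansiveness, as in nonlinear interpolation (Tartar, 1972).

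We may assume $\|f\|_*<\infty$. Let $y=\Pi_{\mathcal D_1}f$, which lies in $\Lambda\mathcal Z$. For $z\in\mathcal Z\subseteq\mathcal D_1$, the projection inequality gives

$$
\langle f-y,z\rangle\le\langle f-y,y\rangle\le\langle f,y\rangle\le\Lambda\|f\|_* .
$$

Thus $\|f-y\|_*\le\Lambda\|f\|_*$, and so $\|y\|_*\le(1+\Lambda)\|f\|_*$.

Projections are nonexpansive, so $\|\Pi_{\mathcal D_1}e_1-y\|_N\le\|w\|_N$. The vector $y_2=\Pi_{\mathcal D_2}e_2$ lies in $\Lambda\mathcal Z$, and $\|y_2\|_N\le\|e_2\|_N$ because $0\in\mathcal D_2$. Hence

$$
|\langle\Pi_{\mathcal D_1}e_1,y_2\rangle|\le\Lambda\|y\|_*+\|w\|_N\|e_2\|_N,\qquad
|\langle e_1,y_2\rangle|\le\Lambda\|f\|_*+\|w\|_N\|e_2\|_N .
$$

Both are bounded as claimed. ∎

### Proof of Lemma 10

We drop the subscript $q$ from the budgets, learners and test sets.

**The chain.** Let $k_0$ minimize $a_k$ among the indices with $s_k\le2\tau$. The indices attaining $\delta_q$ and $\Phi_q$ are both eligible. Therefore, with $F=a_{k_0}\wedge A_q$,

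$$
a_{k_0}\le2\tau,\qquad\int_0^\delta F\le\Phi_q .\tag{12}
$$

Put $t_l=2^l\tau$, and let $L\ge0$ be the least integer with $t_L\ge\delta$. Then $L\lesssim\log n$, $t_L\lesssim1$ and $\delta+\rho\le2t_L$.

For $1\le l\le L$, set $k_l=k_0$ if $A_q(t_l)\ge a_{k_0}$. Otherwise let $k_l$ attain $A_q(t_l)$, so that $h_{k_l}\le t_l$. Once the sequence leaves $k_0$, it never returns. Since $s\le h$, we have $A_q(t_0)\ge a_{k_0}$. Thus $a_{k_l}=F(t_l)$ for all $0\le l\le L$.

For each $k$, fix a nonrandom $\bar g_k\in\mathcal G_k$ with $\|\bar g_k-q\|_2\le a_k+1/n$. Put $g_l=\bar g_{k_l}$ and $e_l=\|g_l-q\|_{2N}+1/n$. We use the decomposition

$$
f=(\hat q-g_0)-\sum_{l=1}^L(g_l-g_{l-1}),\qquad w=g_L-q .
$$

Clearly $(\delta+\rho)\|w\|_N\lesssim t_Le_L$. It remains to bound $\|f\|_*$.

**The first term.** By Lemma 7, Bernstein's inequality and (12), $\|g_0-\hat q\|_{2N}\lesssim\tau$ with probability at least $1-C/n$. So there is a nonrandom grid radius $r\lesssim\tau$ such that $g_0-\hat q\in\mathcal A(k_0,r)$ on this event.

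Apply Lemma 11 on the pooled sample, with $\mathcal W=\mathcal G_{k_0}-g_0$, $\bar s=2\tau$ and $\varphi(z,u)=u^2$. With probability at least $1-C/n^2$, every $g\in\mathcal G_{k_0}$ satisfies $\|g-g_0\|_2\lesssim\|g-g_0\|_{2N}+\tau$.

Work on both events. If $g-\hat q\in\mathcal A(k_0,r)$, then $\|g-g_0\|_{2N}\le2r$, and so $\|g-g_0\|_2\le C\tau$. Put

$$
R_0=\hat R\big(\{g-g_0:g\in\mathcal G_{k_0},\ \|g-g_0\|_2\le C\tau\}\big).
$$

Then $\hat R(\mathcal A(k_0,r))\le R_0+r/\sqrt{2N}$, and hence

$$
\|\hat q-g_0\|_*\le\omega(\mathcal A(k_0,r))\lesssim R_0+\tau^2 .\tag{13}
$$

**The increments.** Suppose $k_l\ne k_{l-1}$, since otherwise the increment is zero. Choose a grid radius $r'$ with

$$
\|g_l-g_{l-1}\|_{2N}\le r'\lesssim e_l+e_{l-1}.
$$

We apply (H) to the $2N\le n$ pooled covariates, repeating a point if necessary.

*Case 1: $k_{l-1}\ne k_0$.* The increment lies in $\mathcal B=\mathcal B(k_{l-1},2c_0;k_l,r')$. Both learners have $h\le t_l$. So $\mathcal B$ splits into at most $e^{2nt_l^2}$ cells of diameter at most $2/n$ on the pooled sample. Applying (T2) to one representative of each cell gives $\hat R(\mathcal B)\lesssim t_lr'+1/n$. Since $\rho\le t_l$, the same bound holds for $\omega(\mathcal B)$.

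*Case 2: $k_{l-1}=k_0$.* This occurs for at most one $l$. The increment lies in $\mathcal B=\mathcal B(k_0,r;k_l,r')$. Group the pairs $(g,g')$ defining $\mathcal B$ by the cell of $g'$. Pick one pair $(g_c,g_c')$ from each of the at most $e^{nt_l^2}$ groups. Within a group,

$$
g'-g=(g'-g_c')+(g_c'-g_c)+(g_c-\hat q)-(g-\hat q).
$$

The first term is at most $1/n$ on the sample. The second is covered by (T2). The last two involve elements of $\mathcal A(k_0,r)$. Hence

$$
\hat R(\mathcal B)\le1/n+Ct_lr'+2\hat R(\mathcal A(k_0,r)),
$$

and (13) gives $\omega(\mathcal B)\lesssim t_lr'+R_0+\tau^2$.

Summing over $l$ and using $L/n\lesssim\tau^2$, we obtain

$$
\|f\|_*+(\delta+\rho)\|w\|_N\lesssim\Delta:=\tau^2+R_0+\sum_{l=0}^Lt_le_l .
$$

**The second moment.** Apply Lemma 11 to $\mathcal G_{k_0}-g_0$ once more, now with $Z=(X,\xi)$ and $\varphi(z,u)=\xi u$. The supremum inside the definition of $R_0$ is at most $C\tau^2$ with probability at least $1-C/n^2$, and it is always at most $2c_0$. Jensen's inequality gives $\mathbb ER_0^2\lesssim\tau^4+n^{-2}\lesssim\tau^4$.

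Since $g_l$ is nonrandom, $(\mathbb Ee_l^2)^{1/2}\le F(t_l)+2/n$. By (12), $t_0F(t_0)\le2\tau^2$. For $1\le l\le L$, monotonicity gives

$$
t_lF(t_l)\le4\int_{t_l/4}^{t_l/2}F .
$$

These intervals have disjoint interiors and lie in $[0,\delta]$, because $t_{L-1}<\delta$. Minkowski's inequality and (12) now yield

$$
(\mathbb E\Delta^2)^{1/2}\lesssim\tau^2+\Phi_q+t_L/n\lesssim\tau^2 .\qquad∎
$$

### Proof that (H) implies (S)

Fix $r$ and put $R=\mathcal R_n(r;\partial\mathcal G)$. Let $\hat r^2$ be the supremum of $n^{-1}\sum_iw(X_i)^2$ over $w\in\partial\mathcal G$ with $\|w\|_2\le r$. By (T1), $\mathbb E\hat r^2\le r^2+CR$.

By (H), this localized class splits into at most $e^{2nh^2}$ cells of diameter at most $2/n$ on the sample. Hence (T2) gives

$$
R\le2h\sqrt{r^2+CR}+2/n .
$$

It follows that $R\lesssim hr+h^2+1/n$. Thus $R\le rs$ for all $r\ge s$ when $s=C(h+n^{-1/2})$ with $C$ large enough. ∎
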